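\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{A Curvature Characterization of the Strong Quasiconvexity\\ of Norms and Distance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
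Long and Nam proved that a norm on $\R^n$ can be strongly quasiconvex only on bounded convex sets, and left open the characterization of this property for general norms. We give such a characterization. For $n\ge2$ and a convex set with interior points, the property holds exactly when the smallest principal curvature of the unit sphere dominates, almost everywhere, a positive multiple of the radial function of the set. No smoothness is assumed, and the best modulus is determined up to a factor of two when distances are measured in the norm itself. For lower-dimensional sets the criterion consists of boundedness, a curvature bound and, in one exceptional position, a condition at a single point. The last condition reduces to quadratic growth for $C^{1,1}$ norms, but not for all norms. We also obtain an explicit criterion for the $\ell_p$-norms with $p>2$, a version in arbitrary normed spaces, and a characterization for distance functions to closed sets.
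\end{abstract}

\section{Introduction and Preliminaries}

Strong quasiconvexity was introduced by Polyak \cite{polyak} to control minimizing sequences, and it has since become a common hypothesis in the analysis of proximal and gradient methods; see the survey \cite{survey}. Norms are basic examples. Being linear along rays, they are never strongly convex on an open set, yet they may be strongly quasiconvex there.

Jovanovi\'c \cite{jova} proved that the Euclidean norm is strongly quasiconvex on bounded convex sets. Nam and Sharkansky \cite[Theorems 3.3 and 3.6]{NS} showed that a norm has this property on \emph{all} bounded convex sets exactly when its modulus of convexity is of power type $2$. Long and Nam \cite{LN} turned to an individual convex set $C\subset\R^n$. Their main theorem \cite[Theorem 2.5]{LN} says that $C$ is bounded whenever some norm is strongly quasiconvex on it. They deduced a characterization for the $\ell_p$-norms with $1<p\le2$ and recorded the case of general norms as open. For general functions, first-order characterizations involving all pairs of points are given in \cite{HL,BN,MA}. The last of these papers also computes the exact modulus of radial functions on balls of Hilbert spaces.

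The purpose of this paper is to find what must be added to boundedness for a given norm and a given set. The relevant quantity is the Hessian restricted to the tangent spaces of the level sets. Its role in the quasiconvexity of smooth functions is classical \cite{crouzeix,DAZ}, and Barron, Goebel and Jensen \cite{BGJ} studied it in the viscosity sense. We need it only almost everywhere. If $n\ge2$ and $\inte C\neq\emptyset$, we prove that a norm is strongly quasiconvex on $C$ if and only if, for some $c>0$,
\begin{equation}\label{eq:intro}
K(u)\ \ge\ c\,\sup\{t>0\mid tu\in\inte C\}\quad\text{for almost every unit vector }u,
\end{equation}
where $K(u)$ is the smallest principal curvature of the unit sphere at $u$ and $\sup\emptyset=0$. Boundedness of $C$ is a consequence of \eqref{eq:intro}. Our main result, Theorem~\ref{thm:main}, covers convex sets of every dimension. It contains one further condition, which arises only if $\aff C$ misses the origin and $\overline C$ contains a point of $\aff C$ of least norm. That condition is the local form of strong quasiconvexity at this point. We reduce it to a growth condition under a mild hypothesis, and we show that such a reduction is false for general norms.

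Section~\ref{sec:norm} deals with norms, Section~\ref{sec:dist} with distance functions, and Section~\ref{sec:concl} contains closing remarks.

Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^n$ and $f(x)=\|x\|$. The quadratic term in the definition below is measured in a second norm $|\cdot|$, which is the Euclidean norm in \cite{LN} and equals $\|\cdot\|$ in \cite{NS}. This choice affects only the constants. We fix $a,b>0$ with
\[
\|x\|\le a|x|\quad\text{and}\quad |x|\le b\|x\|\qquad\text{for all }x\in\R^n.
\]
The letter $C$ always denotes a convex set with more than one point. We put
\[
A=\aff C,\qquad V=A-A,\qquad d=\dim V,\qquad D=\sup\{|x-y|\mid x,y\in C\}.
\]
Derivatives and the words ``almost every'' (a.e.) refer to $A$ and its Lebesgue measure. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{definition}
Let $\sigma\ge0$. A function $g\colon C\to\R$ is \emph{$\sigma$-quasiconvex} on $C$ if
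\begin{equation}\label{eq:sqc}
g(\lambda x+(1-\lambda)y)\le\max\{g(x),g(y)\}-\frac\sigma2\lambda(1-\lambda)|x-y|^2
\end{equation}
for all $x,y\in C$ and $\lambda\in(0,1)$. It is \emph{strongly quasiconvex} on $C$ if this holds for some $\sigma>0$. For convex $g$, the largest admissible $\sigma$ is denoted by $\sigma(g,C)$.
\end{definition}

Let $g$ be continuous and convex on $C$. By Alexandrov's theorem \cite[Section 6.4]{EG}, for a.e.\ $x\in\ri C$ there are a linear form $g'(x)$ and a positive semidefinite symmetric bilinear form $g''(x)$ on $V$ such that
\[
g(x+h)=g(x)+g'(x)h+\tfrac12g''(x)[h,h]+o(|h|^2)\qquad(h\in V,\ h\to0).
\]
We call such $x$ \emph{Alexandrov points}.

\begin{definition}
The number $\kappa(g,C)\in[0,\infty]$ is the supremum of all $k\ge0$ such that, for a.e.\ $x\in\ri C$,
\[
g''(x)[h,h]\ge k|h|^2\qquad\text{whenever }h\in V\text{ and }g'(x)h=0.
\]
\end{definition}

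We end this section with two elementary facts. First, if $\varphi$ is convex on an open interval, then its right derivative $\varphi'_+$ is nondecreasing and right-continuous, and
\begin{equation}\label{eq:mono}
\int_s^t\varphi''(\tau)\,d\tau\le\varphi'_+(t)-\varphi'_+(s)\qquad(s<t).
\end{equation}
By Fubini's theorem, for a fixed $v\in V$ and a.e.\ $z$, the function $\varphi(t)=g(z+tv)$ satisfies $\varphi'(t)=g'(z+tv)v$ and $\varphi''(t)=g''(z+tv)[v,v]$ for a.e.\ $t$ with $z+tv\in\ri C$.

Second, write $\osc_Sg=\max_Sg-\min_Sg$. Then $g$ is strongly quasiconvex on $C$ if and only if there is $c>0$ with
\begin{equation}\label{eq:osc}
\osc_{[x,y]}g\ge c|x-y|^2
\end{equation}
for all $x,y\in C$. Indeed, \eqref{eq:sqc} with $\lambda=1/2$ gives \eqref{eq:osc} with $c=\sigma/8$. Conversely, the function $\lambda\mapsto\max\{g(x),g(y)\}-g(\lambda x+(1-\lambda)y)$ is concave and nonnegative on $[0,1]$, with maximum $\osc_{[x,y]}g$. It is therefore at least $\lambda(1-\lambda)\osc_{[x,y]}g$, which gives \eqref{eq:sqc} with $\sigma=2c$.

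\section{The strong quasiconvexity of norm functions}\label{sec:norm}

We first treat sets whose affine hull contains the origin, and then pass to the general case. The opening lemma contains the necessary conditions. Its second inequality is a quantitative form of \cite[Theorem 2.5]{LN}.

\begin{lemma}\label{lem:nec}
Let $g$ be convex on $C$ with $|g(x)-g(y)|\le a|x-y|$ for $x,y\in C$. Then $\sigma(g,C)\le\kappa(g,C)$ and $\sigma(g,C)\le 2a/D$.
\end{lemma}

\begin{proof}
Put $\sigma=\sigma(g,C)$. Let $x$ be an Alexandrov point and let $h\in V$ satisfy $g'(x)h=0$. Applying \eqref{eq:sqc} to the points $x\pm th$ with $\lambda=1/2$, we get
\[
g(x)\le g(x)+\tfrac12t^2g''(x)[h,h]+o(t^2)-\tfrac12\sigma t^2|h|^2 .
\]
This proves the first inequality. Next, let $x\ne y$ be points of $C$ with $g(x)\le g(y)$. Then
\[
g(y)-a\lambda|x-y|\le g(\lambda x+(1-\lambda)y)\le g(y)-\frac\sigma2\lambda(1-\lambda)|x-y|^2 .
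\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\sigma|x-y|\le2a$.
\end{proof}

The converse rests on a one-dimensional maximum principle. A related interior maximum argument, for a first-order inequality, appears in \cite[Lemma 3.1]{MA}. We write $s_+=\max\{s,0\}$.

\begin{lemma}\label{lem:1D}
Let $k,\ell>0$, and let $\varphi$ be convex on an open interval containing $[-\ell,\ell]$. If $\varphi''\ge k(1-b|\varphi'|)_+^2$ a.e., then
\[
\varphi(t)\le\max\{\varphi(-\ell),\varphi(\ell)\}-\frac{\ell^2-t^2}{2(1/k+b\ell)}\qquad\text{for }|t|\le\ell .
\]
\end{lemma}

\begin{proof}
Fix $\mu\in(0,k)$ and define the even $C^2$ function
\[
\Psi(t)=\int_0^{|t|}\frac{\mu s}{1+b\mu s}\,ds .
\]
It satisfies $b|\Psi'|<1$ and $\Psi''=\mu(1-b|\Psi'|)^2$.

Suppose that $\varphi-\Psi$ attains its maximum over $[-\ell,\ell]$ at an interior point $t_0$. Then $\varphi'_+(t_0)\le\Psi'(t_0)\le\varphi'_-(t_0)$, and convexity forces equality. Since $\varphi'_+$ is right-continuous and $k(1-b|\Psi'(t_0)|)^2>\Psi''(t_0)$, we have $\varphi''>\Psi''$ a.e.\ on some interval $(t_0,t_0+\eta)$. By \eqref{eq:mono}, $\varphi'_+>\Psi'$ on this interval, which contradicts the maximality at $t_0$.

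The maximum is thus attained at an endpoint, and so
\[
\max\{\varphi(-\ell),\varphi(\ell)\}-\varphi(t)\ge\Psi(\ell)-\Psi(t)\ge\frac{\mu}{1+b\mu\ell}\cdot\frac{\ell^2-t^2}{2}.
\]
It remains to let $\mu\uparrow k$.
\end{proof}

The next proposition applies to convex functions that have, at almost every point, a direction in which they grow at unit speed and have no curvature.

\begin{proposition}\label{pro:flat}
Let $g$ be continuous and convex on $C$, and let $0<k<\kappa(g,C)$. Suppose that for a.e.\ $x\in\ri C$ there is $u\in V$ with
\[
|u|\le b,\qquad g'(x)u=1,\qquad g''(x)[u,u]=0 .
\]
Then, for a.e.\ $x\in\ri C$,
\begin{equation}\label{eq:ode}
g''(x)[v,v]\ge k\bigl(1-b|g'(x)v|\bigr)_+^2\qquad\text{for all }v\in V\text{ with }|v|=1 .
\end{equation}
Moreover, each pair $x,y\in C$ satisfies \eqref{eq:sqc} with $\sigma=(1/k+b|x-y|/2)^{-1}$.
\end{proposition}

\begin{proof}
Since $g''(x)$ is positive semidefinite, $g''(x)[u,u]=0$ implies $g''(x)[u,\cdot\,]=0$. The vector $h=v-(g'(x)v)u$ satisfies $g'(x)h=0$ and $|h|\ge1-b|g'(x)v|$. Hence $g''(x)[v,v]=g''(x)[h,h]\ge k|h|^2$, and \eqref{eq:ode} follows.

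Let $x\ne y$ be points of $\ri C$, and put $\ell=|x-y|/2$ and $v=(y-x)/|y-x|$. For a.e.\ $z\in A$ near $(x+y)/2$, the function $t\mapsto g(z+tv)$ satisfies the hypothesis of Lemma~\ref{lem:1D}. Apply that lemma and let $z\to(x+y)/2$ through such points. Since $\ell^2-t^2=\lambda(1-\lambda)|x-y|^2$ for $t=(1-2\lambda)\ell$, we obtain \eqref{eq:sqc} with the stated $\sigma$. The inequality extends to all $x,y\in C$ by continuity.
\end{proof}

The following theorem applies, in particular, whenever $C$ has interior points or contains the origin.

\begin{theorem}\label{thm:origin}
Suppose that $0\in\aff C$. Then
\begin{equation}\label{eq:twosided}
\max\Bigl\{\frac1{\kappa(f,C)},\,\frac D{2a}\Bigr\}\ \le\ \frac1{\sigma(f,C)}\ \le\ \frac1{\kappa(f,C)}+\frac{bD}2 .
\end{equation}
If in addition $d\ge2$, then $\kappa(f,C)>0$ implies that $C$ is bounded, so that $f$ is strongly quasiconvex on $C$ if and only if $\kappa(f,C)>0$.
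\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:nec}. For the second we may assume $\kappa(f,C)>0$. Since $A=V$, the vector $u=x/\|x\|$ lies in $V$ for every nonzero $x\in C$, and $f(x+tu)=f(x)+t$ for small $|t|$. Proposition~\ref{pro:flat} therefore applies, and we let $k\uparrow\kappa(f,C)$.

Now let $d\ge2$ and $\kappa(f,C)>0$, and suppose that $C$ is unbounded. There is a nonzero $v\in V$ with $\ri C+tv\subset\ri C$ for all $t\ge0$ \cite[Corollary 8.3.1 and Theorem 8.4]{rock}. Choose $x\in\ri C\setminus\R v$ and $\varepsilon>0$ with $(1+\varepsilon)x\in\ri C$. Put
\[
\gamma=\lim_{\tau\downarrow0}\frac{\|v+\tau x\|-\|v\|}{\tau\|v\|},\qquad w=x-\gamma v\ne0 .
\]
For large $t$, the segment $S_t=\{tv+sw\mid1\le s\le1+\varepsilon\}$ lies in $C$. As $t\to\infty$, we have, uniformly in $s\in[1,1+\varepsilon]$,
\[
\|tv+sw\|=(t-s\gamma)\Bigl\|v+\frac{s}{t-s\gamma}\,x\Bigr\|=(t-s\gamma)\|v\|+s\gamma\|v\|+o(1)=t\|v\|+o(1).
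\]
Thus $\osc_{S_t}f\to0$. But the segments $S_t$ all have the same positive length, so Proposition~\ref{pro:flat} bounds $\osc_{S_t}f$ below by a positive constant. This contradiction completes the proof.
\end{proof}

\begin{remark}
If $|\cdot|=\|\cdot\|$, we may take $a=b=1$. Then \eqref{eq:twosided} determines the best modulus within a factor of $2$, for every norm and in every dimension. Neither coefficient on the right can be lowered: the two bounds coincide when $d=1$, since then $\kappa(f,C)=\infty$, and their ratio tends to $1$ for Euclidean balls shrinking to a nonzero point.
\end{remark}

We now state the criterion geometrically. Let $n\ge2$, let $|\cdot|$ be Euclidean, and let $\Sigma=\{u\mid\|u\|=1\}$. By homogeneity the Alexandrov points of $f$ form a cone, so almost every $u\in\Sigma$ is one of them. At such $u$, the smallest principal curvature of $\Sigma$ is
\[
K(u)=\frac{\min\{f''(u)[h,h]\mid |h|=1,\ f'(u)h=0\}}{|\nabla f(u)|}.
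\]

\begin{corollary}\label{cor:curv}
Let $n\ge2$ and $\inte C\ne\emptyset$. Then $f$ is strongly quasiconvex on $C$ if and only if \eqref{eq:intro} holds for some $c>0$.
\end{corollary}

\begin{proof}
For $t>0$ we have $f'(tu)=f'(u)$ and $f''(tu)=f''(u)/t$. Also $1/b\le|\nabla f(u)|\le a$, because $f'(u)u=1$ and $f$ is $a$-Lipschitz. Passing to polar coordinates, we see that $\kappa(f,C)>0$ if and only if there is $c>0$ such that $K(u)\ge ct$ for a.e.\ pair $(t,u)$ with $tu\in\inte C$. The set $\{t>0\mid tu\in\inte C\}$ is an open interval for each $u$, so this is \eqref{eq:intro}. Now apply Theorem~\ref{thm:origin}.
\end{proof}

Since the constants above do not depend on the dimension, they yield a derivative-free criterion in all normed spaces. For the unit ball it is closely related to the known link between power type $2$ and strong convexity of the squared norm \cite{BCL}.

\begin{corollary}\label{cor:banach}
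Let $C$ be a convex subset of a real normed space with $0\in\aff C$, and let $|\cdot|=\|\cdot\|$. The norm is strongly quasiconvex on $C$ if and only if $C$ is bounded and $F=\|\cdot\|+\|\cdot\|^2$ is strongly convex on $C$, that is, for some $\gamma>0$,
\[
F(\lambda x+(1-\lambda)y)\le\lambda F(x)+(1-\lambda)F(y)-\frac\gamma2\lambda(1-\lambda)\|x-y\|^2\qquad(x,y\in C,\ 0<\lambda<1).
\]
\end{corollary}

\begin{proof}
Suppose that the norm is $\sigma$-quasiconvex on $C$ with $\sigma>0$. The second half of the proof of Lemma~\ref{lem:nec} works in any normed space and shows that $C$ is bounded. Given $x,y\in C$, choose a polytope $P\subset C$ with $x,y\in P$ and $0\in\aff P$. By Lemma~\ref{lem:nec}, $k=\sigma/2<\kappa(f,P)$. For a unit vector $v$ in the span of $P$, inequality \eqref{eq:ode} gives, a.e.\ on $P$,
\[
F''[v,v]\ge f''[v,v]+2(f'v)^2\ge\min_{s\ge0}\bigl\{k(1-s)_+^2+2s^2\bigr\}=\frac{2k}{k+2}=:\gamma .
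\]
By \eqref{eq:mono}, the function $t\mapsto F(z+tv)-\gamma t^2/2$ is convex on almost every chord of $P$ parallel to $v$. By continuity it is convex on all of them. As $\gamma$ does not depend on $P$, the required inequality follows.

Conversely, suppose that $F$ is strongly convex on $C$ and that $\|\cdot\|\le R$ on $C$. Put $M=\max\{\|x\|,\|y\|\}$ and $m=\|\lambda x+(1-\lambda)y\|\le M$. Then
\[
\frac\gamma2\lambda(1-\lambda)\|x-y\|^2\le(M+M^2)-(m+m^2)\le(1+2R)(M-m).\qedhere
\]
\end{proof}

If $0\notin\aff C$, the radial direction does not belong to $V$, and Proposition~\ref{pro:flat} is no longer available. We replace it by an average of the Hessian over a thin box. \emph{In the rest of this section, $|\cdot|$ is the Euclidean norm.}

\begin{lemma}\label{lem:box}
Let $C$ be compact and contain a closed ball $B$ of $A$ of radius $\rho>0$. Let $g\colon A\to\R$ be convex, let $0<k<\kappa(g,C)$, and let $\Lambda\ge1$. There is $c=c(d,D/\rho,\Lambda)>0$ with the following property. If $S\subset C$ is a segment of length $L>0$, if $m>0$, and if
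\[
m\le|\nabla g|\le\Lambda m\quad\text{a.e.\ on }\ N=\{z\in C\mid\dist(z,S)\le L\},
\]
then $\osc_Sg\ge c\min\{kL^2,mL\}$.
\end{lemma}

\begin{proof}
We may assume that $\osc_Sg<mL/48$. Fix $\delta$ with $\osc_Sg<\delta\le mL/48$, and put $M=\Lambda m$. The set $N$ is convex and has interior points in $A$, so $g$ is $M$-Lipschitz on $N$.

\medskip
\noindent\emph{Step 1: A box on which one partial derivative is small.}
Let $\theta=\delta/(MD)\le1/48$ and $T=(1-\theta)S+\theta B\subset C$. Every point of $T$ is within $\theta D=\delta/M\le L/48$ of $S$. Hence $T\subset N$ and $\osc_Tg\le3\delta$.

The set $T$ is the $\theta\rho$-neighborhood in $A$ of a segment parallel to $S$ of length $(1-\theta)L$. Choose orthonormal coordinates in $A$ centered at the midpoint of this segment, with $e_1$ parallel to $S$. Put
\[
\ell=L/8,\qquad r=\theta\rho/\sqrt d\le\ell,\qquad Q=[-\ell,\ell]\times[-r,r]^{d-1}.
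\]
The larger box $[-2\ell,2\ell]\times[-r,r]^{d-1}$ lies in $\ri T$. By convexity, the one-sided derivatives of $g$ in the direction $e_1$ are bounded in absolute value on $Q$ by
\[
\beta=3\delta/\ell=24\delta/L\le m/2 .
\]
Those in the other coordinate directions are bounded by $M$. Let $\langle\cdot\rangle_Q$ denote the mean over $Q$. Applying \eqref{eq:mono} on lines parallel to the axes, we obtain
\begin{equation}\label{eq:avg}
\langle g''[e_1,e_1]\rangle_Q\le\beta/\ell,\qquad\langle\tr g''\rangle_Q\le dM/r .
\end{equation}

\noindent\emph{Step 2: Averaging the curvature bound.}
At a.e.\ point of $Q$, put $\nu=\nabla g/|\nabla g|$, $\alpha=\nu\cdot e_1$ and $h=e_1-\alpha\nu$. Then $g'h=0$, $|\alpha|\le\beta/m\le1/2$, and $|h|^2=1-\alpha^2\ge3/4$. Since $g''$ is positive semidefinite,
\[
\tfrac34k\le g''[h,h]\le2g''[e_1,e_1]+2\alpha^2g''[\nu,\nu]\le2g''[e_1,e_1]+2(\beta/m)^2\tr g'' .
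\]
Averaging over $Q$ and using \eqref{eq:avg} gives
\[
\tfrac34k\le\frac{2\beta}{\ell}+\frac{2dM\beta^2}{m^2r}=\Bigl(384+1152\,d^{3/2}\Lambda^2\frac D\rho\Bigr)\frac{\delta}{L^2}.
\]
The conclusion follows by letting $\delta\downarrow\osc_Sg$.
\end{proof}

Call $x^*$ a \emph{critical point} of $C$ if $x^*\in\overline C\setminus\{0\}$ and $x^*$ minimizes $f$ over $\aff C$. There is no critical point if $0\in\aff C$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be any norm on $\R^n$, and let $C\subset\R^n$ be any convex set with more than one point. Then $f=\|\cdot\|$ is strongly quasiconvex on $C$ if and only if the following conditions hold:
\begin{enumerate}
\item[\rm(i)] $C$ is bounded;
\item[\rm(ii)] $\kappa(f,C)>0$;
\item[\rm(iii)] if $x^*$ is a critical point of $C$, then \eqref{eq:osc} holds for $f$, with some $c>0$, for all $x,y\in C$ sufficiently close to $x^*$.
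\end{enumerate}
In that case $C$ has at most one critical point.
\end{theorem}

\begin{proof}
By continuity, neither strong quasiconvexity nor any of the three conditions is affected if $C$ is replaced by $\overline C$. We therefore assume that $C$ is closed. Necessity follows from Lemma~\ref{lem:nec} and \eqref{eq:osc}. Two distinct critical points would span a segment on which $f$ is constant, which proves the last assertion.

Assume (i)--(iii). If $0\in A$, Theorem~\ref{thm:origin} applies. Otherwise, let $g=f|_A$ and fix $k\in(0,\kappa(f,C))$. We claim that each $\bar x\in C$ has a neighborhood in $C$ on which \eqref{eq:osc} holds with some $c>0$.

For a critical point this is (iii). If $\bar x$ is not critical, choose $w\in A$ with $g(w)<g(\bar x)$. There is $m\in(0,a]$ such that, at all points $z$ of differentiability near $\bar x$,
\[
a\ge|\nabla g(z)|\ge\frac{g(z)-g(w)}{|z-w|}\ge m .
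\]
Let $S\subset C$ be a segment of length $L$ in a sufficiently small neighborhood of $\bar x$. Lemma~\ref{lem:box} with $\Lambda=a/m$ gives $\osc_Sg\ge c\min\{k,m/D\}L^2$. This proves the claim.

Since $C$ is compact, the Lebesgue number lemma provides $\eta\in(0,D]$ and $c_0>0$ such that $\osc_Sg\ge c_0L^2$ for every segment $S\subset C$ of length $L\le\eta$. A segment of length $L\in(\eta,D]$ contains one of length $\eta$, so the oscillation on it is at least $c_0\eta^2\ge c_0(\eta/D)^2L^2$. Thus \eqref{eq:osc} holds on all of $C$.
\end{proof}

Condition (iii) implies \emph{quadratic growth} at $x^*$, meaning that $f(x)-f(x^*)\ge c|x-x^*|^2$ for $x\in C$ near $x^*$. Indeed, the left side equals $\osc_{[x^*,x]}f$. The next result gives a converse.

\begin{proposition}\label{pro:growth}
Assume {\rm(i)} and {\rm(ii)}, and let $x^*$ be a critical point of $C$. Suppose that there are $q\in[1,2]$ and $0<c_1\le c_2$ such that, near $x^*$,
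\[
f(x)-f(x^*)\ge c_1|x-x^*|^q\ \text{ on }C,\qquad f(x)-f(x^*)\le c_2|x-x^*|^q\ \text{ on }A .
\]
Then {\rm(iii)} holds at $x^*$. In particular, if the norm is of class $C^{1,1}$ near $x^*$, then {\rm(iii)} at $x^*$ is equivalent to quadratic growth.
\end{proposition}

\begin{proof}
We may assume that $C$ is closed. Let $g=f|_A$, let $z\in C\setminus\{x^*\}$ be a point of differentiability near $x^*$, and put $s=|z-x^*|$. Convexity gives $s|\nabla g(z)|\ge g(z)-g(x^*)>0$. With $\nu=\nabla g(z)/|\nabla g(z)|$, it also gives $s|\nabla g(z)|\le g(z+s\nu)-g(x^*)$. Hence
\begin{equation}\label{eq:grad}
c_1s^{q-1}\le|\nabla g(z)|\le4c_2s^{q-1}.
\end{equation}

Take distinct $x,y\in C$ near $x^*$, labeled so that $|x-x^*|\le|y-x^*|=:R\le1$. Then $L=|x-y|\le2R$. Let $S$ be the subsegment of $[x,y]$ of length $L/8$ that ends at $y$. Every point within $L/8$ of $S$ has distance between $R/2$ and $3R/2$ from $x^*$. By \eqref{eq:grad}, Lemma~\ref{lem:box} applies to $S$ with
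\[
m=c_1R^{q-1}/2\ge c_1L/4,\qquad\Lambda=12c_2/c_1 .
\]
It yields $\osc_{[x,y]}g\ge\osc_Sg\ge c'L^2$, with $c'>0$ independent of $x$ and $y$.

Finally, if the norm is $C^{1,1}$ near $x^*$, then $\nabla g(x^*)=0$ and the upper bound holds with $q=2$.
\end{proof}

Without the upper bound the proposition fails. The logarithmic profile used below is modeled on the tail of the ``grim reaper'' solution of the curve shortening flow.

\begin{example}\label{ex:counter}
\emph{There are a norm on $\R^3$ and a square $C$ such that {\rm(i)} and {\rm(ii)} hold, the norm has quadratic growth at the unique critical point of $C$, and the norm is not strongly quasiconvex on $C$.}

\medskip
\noindent\emph{Step 1: A building block.}
Write $z=(s,t)\in\R^2$ and fix $\varepsilon\in(0,1)$. The function $-\varepsilon^2\log(1-(t-1)/\varepsilon^2)$ increases from $0$ to $\infty$ on $[1,1+\varepsilon^2)$. Let $t_1<t_2<2$ be the points where it takes the values $6$ and $7$. Let $\psi$ coincide with it on $[1,t_2]$, and extend $\psi$ affinely on both sides to a convex $C^1$ function on $\R$. Thus $\psi(t)=t-1$ for $t\le1$, while $\psi'\ge1$ and $\psi''=(\psi')^2/\varepsilon^2$ on $(1,t_2)$. Choose $N\ge\max\{\psi'(t_2),\,8/(t_2-t_1)\}$, so that $N\ge8$, and define
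\[
G(z)=\varepsilon s+\psi(t),\qquad F(z)=|z|^2+N(t-t_1),\qquad H(z)=\max\{|z|^2,F(z),G(z)\}.
\]
These convex functions have the following properties.
\begin{enumerate}
\item[(a)] $G<|z|^2$ for $t\le1$, and $G<F$ for $t\ge t_2$. Indeed, $s^2-\varepsilon s\ge-1/4$ and $t^2-t+1\ge3/4$, while $N(t-t_1)-\psi(t)\ge1$ for $t\ge t_2$.
\item[(b)] $H=|z|^2$ for $t\le1$, and $|z|^2\le H\le|z|^2+N|t|$ everywhere. This follows from (a) and the bound $G\le|z|^2+8$ for $1\le t\le t_2$.
\item[(c)] On $[0,1]\times\{t_1\}$ we have $H=G\ge|z|^2+1$, since there $G\ge6$ and $F=|z|^2\le5$.
\item[(d)] If $1<t<t_2$ and $h$ is a unit vector with $G'(z)h=0$, then
\[
G''(z)[h,h]=\frac{\varepsilon^2\psi''}{\varepsilon^2+(\psi')^2}=\frac{(\psi')^2}{\varepsilon^2+(\psi')^2}\ge\frac12 .
\]
\end{enumerate}

\noindent\emph{Step 2: Superposition of scales.}
For $j\ge1$, let $H_j$, $N_j$, $t_{1,j}$ correspond to $\varepsilon_j=1/(j+1)$. Put $r_0=1$ and $r_j=r_{j-1}/(2N_j)$, and define
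\[
g_j(z)=r_j^2H_j(z/r_j),\qquad g=\sup_{j\ge1}g_j,\qquad Z=[-1,1]^2 .
\]
By (b), $|z|^2\le g_j(z)\le|z|^2+r_{j-1}|t|/2$. Hence $g$ is finite and convex, $g(0)=0$, $g\ge|z|^2$, and the supremum is attained at every point. Also $g=|z|^2$ for $t\le0$.

By (a), at each point $g$ is touched from below by a rescaled copy of $|z|^2$, of some $F$, or of some $G$ within its strip $1<t<t_2$. At an Alexandrov point, $g$ has the same gradient as the touching function and at least as large a Hessian. The rescaling preserves Hessians, so (d) gives $\kappa(g,Z)\ge1/2$.

Consider $S_j=r_j([0,1]\times\{t_{1,j}\})\subset Z$, on which $0<t\le2r_j$. For $i<j$ we have $2r_j\le r_i$, so $g_i=|z|^2$ on $S_j$. For $i>j$ we have $g_i\le|z|^2+r_j^2$ on $S_j$. By (c), $g=g_j$ on $S_j$, and therefore $\osc_{S_j}g=\varepsilon_jr_j^2$. Since $S_j$ has length $r_j$, condition \eqref{eq:osc} fails for $g$ on $Z$.

\medskip
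\noindent\emph{Step 3: The norm.}
Let $\mathcal L$ be the family of affine functions $l(z)=\xi\cdot z+l(0)$ that support $g$ at some point of $Z$. Their coefficients are bounded, so there is $M>0$ with $M+l\ge0$ on $Z$ for all $l\in\mathcal L$. Define
\[
\|(z,\tau)\|=\sup_{l\in\mathcal L}\bigl|\xi\cdot z+\tau(M+l(0))\bigr| .
\]
This is a seminorm on $\R^3$. If it vanishes at $(z,\tau)$, then $l=0$ gives $\tau=0$, and the slopes $\xi=2w$ at points $w\in Z$ with negative second coordinate give $z=0$. So it is a norm. It equals $M+g(z)$ on $C=Z\times\{1\}$, and $(0,0,1)$ is the only critical point of $C$. All the assertions now follow from Step~2.
\end{example}

For the $\ell_p$-norms left open in \cite{LN}, with $2<p<\infty$, the three conditions of Theorem~\ref{thm:main} merge into one inequality.

\begin{corollary}\label{cor:lp}
Let $2<p<\infty$. The norm $\|\cdot\|_p$ is strongly quasiconvex on $C$ if and only if there is $c>0$ such that
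\begin{equation}\label{eq:lp}
\sum_{i=1}^n|x_i|^{p-2}v_i^2\ge c\,\|x\|_p^{p-1}|v|^2\qquad\text{for all }x\in C,\ v\in V .
\end{equation}
For $\inte C\neq\emptyset$, this says that $\min_i|x_i|^{p-2}\ge c\|x\|_p^{p-1}$ on $C$.
\end{corollary}

\begin{proof}
Denote the left side of \eqref{eq:lp} by $Q_x(v)$. The function $f=\|\cdot\|_p$ is $C^2$ away from the origin, and differentiating $f^p/p$ twice gives
\begin{equation}\label{eq:id}
(p-1)\frac{Q_x(v)}{f(x)^{p-1}}=f''(x)[v,v]+(p-1)\frac{(f'(x)v)^2}{f(x)}\qquad(x\ne0).
\end{equation}

Assume \eqref{eq:lp}, which extends to $x\in\overline C$. Since $Q_x(v)\le\|x\|_p^{p-2}|v|^2$, we have $\|x\|_p\le1/c$ on $C$. By \eqref{eq:id}, $\kappa(f,C)\ge(p-1)c$. At a critical point $x^*$, the form $f'(x^*)$ vanishes on $V$, so $f''(x^*)$ is positive definite on $V$ by \eqref{eq:id}. Proposition~\ref{pro:growth} with $q=2$ gives (iii), and Theorem~\ref{thm:main} applies.

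Conversely, let $f$ be strongly quasiconvex on $C$. Then $f\le R$ on $C$ for some $R$, and we may fix $k\in(0,\kappa(f,C))$. Suppose first that $0\in A$. By \eqref{eq:ode}, for a.e.\ $x\in C$ and all unit vectors $v\in V$, the right side of \eqref{eq:id} is at least
\[
\min_{s\ge0}\bigl\{k(1-bs)_+^2+(p-1)s^2/R\bigr\}>0 .
\]
This gives \eqref{eq:lp} for a.e.\ $x$, and hence for all $x\in C$ by continuity.

Suppose now that $0\notin A$. By compactness it is enough to show that $Q_x(v)>0$ for all $x\in\overline C$ and all nonzero $v\in V$. If $Q_x(v)=0$, then $x_i=0$ whenever $v_i\ne0$. Take $z\in\ri C$ and rescale $v$ so that $z+v\in C$. For $t\in(0,1)$, the segment $S_t=(1-t)x+t[z,z+v]$ lies in $\overline C$ and has length $t|v|$. The coordinates that vary along $S_t$ are all $O(t)$, so $\osc_{S_t}f^p=O(t^p)$. As $f$ is bounded away from zero on $A$, we get $\osc_{S_t}f=O(t^p)=o(t^2)$. This contradicts \eqref{eq:osc}.
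\end{proof}

\begin{example}
For $\beta>1$, consider the convex body
\[
C_\beta=\{x\in[0,1]^2\mid x_1^\beta\le x_2,\ x_2^\beta\le x_1\}.
\]
On $C_\beta$ we have $\min_ix_i\ge(\max_ix_i)^\beta$, with equality along the boundary. For $p>2$, condition \eqref{eq:lp} therefore holds exactly when $\beta(p-2)\le p-1$. Together with \cite[Corollary 2.6]{LN}, this shows that for $1<p<\infty$ the $\ell_p$-norm is strongly quasiconvex on $C_\beta$ if and only if $p\le2+1/(\beta-1)$. Every number greater than $2$ is thus the threshold exponent of some convex body.
\end{example}

\begin{remark}
The remaining exponents $p=1$ and $p=\infty$ give polyhedral norms. For any such norm, $f''=0$ a.e.\ on $A$, so $\kappa(f,C)=0$ whenever $d\ge2$. If $d=1$, then $f$ has finitely many affine pieces on $C$. By \eqref{eq:osc} and Lemma~\ref{lem:nec}, it is strongly quasiconvex exactly when $C$ is bounded and $f$ is constant on no nondegenerate segment of $C$.
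\end{remark}

\section{The strong quasiconvexity of distance functions}\label{sec:dist}

Let $\Omega\subset\R^n$ be nonempty and closed, and let $d_\Omega(x)=\min\{\|x-y\|\mid y\in\Omega\}$. The norm $|\cdot|$ is again arbitrary. Long and Nam \cite[Theorem 3.6]{LN} proved that the distance to an $\ell_p$-ball, $1<p\le2$, is strongly quasiconvex near every point outside the ball. We give a necessary and sufficient condition for arbitrary $\Omega$ and an arbitrary norm. Since $\Omega$ need not be convex, we begin with a lemma.

\begin{lemma}\label{lem:dist}
If $\inte C\ne\emptyset$ and $d_\Omega$ is quasiconvex on $C$, then $d_\Omega$ is convex on $C$.
\end{lemma}

\begin{proof}
Let $U=\inte C$, and take $x\in U$ with $d_\Omega(x)>0$. Choose $\varepsilon\in(0,d_\Omega(x))$ such that $U$ contains the $\|\cdot\|$-ball of radius $3\varepsilon$ about $x$. Put $s=d_\Omega(x)-\varepsilon$ and $E=\{w\in U\mid d_\Omega(w)\le s\}$. The set $E$ is convex by quasiconvexity.

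If $\|y-x\|<\varepsilon$, then $0<d_\Omega(y)-s<2\varepsilon$, and $d_\Omega(y)-s\le\|y-w\|$ for all $w\in E$. Equality is attained at the point $w$ at distance $d_\Omega(y)-s$ from $y$ on the segment joining $y$ to a nearest point of $\Omega$. This point lies in $U$, and hence in $E$. Thus $d_\Omega=s+d_E$ near $x$, so $d_\Omega$ is convex near $x$.

Now let $\varphi$ be the restriction of $d_\Omega$ to a segment in $U$, and let $l\ge0$ be the affine function that agrees with $\varphi$ at the endpoints. Suppose that $\varphi-l$ has a positive maximum, and let $t_0$ be the first point where it is attained. Then $t_0$ is an interior point and $\varphi(t_0)>0$, so $\varphi-l$ is convex near $t_0$. It is therefore constant near $t_0$, contrary to the choice of $t_0$. Hence $d_\Omega$ is convex on $U$, and on $C$ by continuity.
\end{proof}

\begin{theorem}\label{thm:dist}
Let $\Omega$ be nonempty and closed, and let $\inte C\ne\emptyset$. Then $d_\Omega$ is strongly quasiconvex on $C$ if and only if $C$ is bounded, $d_\Omega$ is convex on $C$, and $\kappa(d_\Omega,C)>0$. In that case \eqref{eq:twosided} holds with $d_\Omega$ in place of $f$.
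\end{theorem}

\begin{proof}
Since $|d_\Omega(x)-d_\Omega(y)|\le a|x-y|$, Lemmas~\ref{lem:dist} and~\ref{lem:nec} give the necessity and the first inequality in \eqref{eq:twosided}.

Assume the three conditions. The set $\Omega\cap C$ is convex, being the set of zeros of $d_\Omega$ in $C$. It has no interior points, since otherwise $\kappa(d_\Omega,C)=0$. Hence it has measure zero. Let $x\in\inte C\setminus\Omega$ be an Alexandrov point, let $w\in\Omega$ be a nearest point to $x$, and put $u=(x-w)/\|x-w\|$. Then $|u|\le b$ and
\[
d_\Omega(x-tu)=d_\Omega(x)-t\qquad\text{for }0\le t\le d_\Omega(x).
\]
Consequently $d_\Omega'(x)u=1$ and $d_\Omega''(x)[u,u]=0$. Proposition~\ref{pro:flat} now gives the second inequality in \eqref{eq:twosided}, and with it the sufficiency.
\end{proof}

\section{Conclusions}\label{sec:concl}

Apart from a condition at one exceptional point, the strong quasiconvexity of a norm on a convex set is decided by boundedness and an almost-everywhere curvature bound. For sets with interior points in dimension at least two, the curvature bound alone decides it. Two questions remain. One is to compute $\sigma(f,C)$ exactly within the range given by \eqref{eq:twosided}. The other is to find the weakest regularity of the norm under which condition (iii) of Theorem~\ref{thm:main} reduces to quadratic growth. Proposition~\ref{pro:growth} shows that $C^{1,1}$ regularity suffices, and Example~\ref{ex:counter} shows that some assumption is needed.

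\end{document}
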